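\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={425pt,650pt},centering]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\ep}{\varepsilon}
\newcommand{\p}{\partial}

\begin{document}

\title[Generic divergence of Newton's method]{Newton's Method and Policy Iteration Generically Diverge in $C^1$ for One-Dimensional First-Order Hamilton--Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Newton's method, which is policy iteration in the convex case, for first-order Hamilton--Jacobi Cauchy problems with smooth solutions. In one space dimension, we treat every smooth problem with bounded data for which $H_{pp}$ is nonzero somewhere on the initial data. For a Baire-generic smooth initial guess, the gradients of the iterates are unbounded. For a dense set of guesses, the iterates themselves fail to converge to the solution. In dimensions two and higher, we construct a smooth, time-dependent, convex, noncoercive Hamiltonian with solution zero for which the method fails from every analytic guess that is not constant in space. Consequently, the known global convergence of Newton's method for viscous equations is not uniform in the viscosity, even near a smooth solution.
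\end{abstract}
\maketitle

\section{Introduction}

Policy iteration solves a Hamilton--Jacobi--Bellman equation through a sequence of linear equations. It is a form of Newton's method \cite{PB}, and in that form it makes sense without convexity. Gomes, Guo, Kim, Tran, and Zhang \cite{GGKTZ} proved that, for viscous equations with $D_pH$ bounded, Newton's method converges from every initial guess. Their constants degenerate with the viscosity. For small viscosity they therefore add Nash--Moser smoothing and obtain a conditional convergence criterion. We ask whether the method itself degenerates.

Set $Q_T:=\R^n\times(0,T)$ and consider
\begin{equation}\label{HJ}
\begin{cases}
u_t+H(x,t,Du)=0 &\text{in }Q_T,\\
u(x,0)=g(x) &\text{on }\R^n.
\end{cases}
\end{equation}
We work in the most favorable situation: $H$, $g$, the solution $u$, and the initial guess $u^0$ are smooth. Then every Newton iterate $u^k$ is smooth.

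\begin{prob}[Convergence without viscosity]\label{P}
Does $u^k$ converge to $u$? Does it do so at least for typical $u^0$, or for $u^0$ close to $u$?
\end{prob}

For stationary deterministic control problems, this question goes back to Kleinman \cite{Kl} for linear feedbacks and to Saridis--Lee \cite{SL} for nonlinear ones. Convergence to the value function is asserted, for example, in \cite{BSW} and \cite[Theorem 4.4]{Meng}. Kundu--Kunisch \cite{KK} prove it under additional hypotheses, which include equicontinuity of the gradients of the iterates. Ehring--Azmi--Haasdonk \cite{EAH} observe that each step costs one derivative and show that $C^\infty$ policies keep the iteration well defined. For nonsmooth solutions, Tang--Tran--Zhang \cite{TTZ} and Guo--Tran--Zhang \cite{GTZ} obtain convergence after adding numerical viscosity.

Our first main result, Theorem~\ref{main}, concerns every one-dimensional problem with smooth bounded data such that $H_{pp}(x_0,0,g'(x_0))\neq0$ for some $x_0$. It shows that
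\[
\sup_k\|Du^k\|_{L^\infty}=\infty
\qquad\text{for a residual set of smooth guesses }u^0,
\]
and that
\[
\liminf_{k\to\infty}\|u^k-u\|_{L^\infty}>0
\qquad\text{for a dense set of smooth guesses }u^0.
\]
Moreover, any prescribed rate of convergence in $L^\infty$ fails on a residual set. All of this applies to $u_t+u_x^2/2=0$ with $g=0$. Thus, for these Cauchy problems, a compactness hypothesis on the gradients is generically false.

Our second main result, Theorem~\ref{all}, exchanges the roles of the problem and the guess. For $n\ge2$, we construct one smooth convex Hamiltonian, with $u\equiv0$, for which $\lim_ku^k>0$ on an open set whenever $Du^0$ does not vanish to infinite order at the origin. Corollary~\ref{visc} transfers both results to small viscosity. In particular, no convergence theorem for the unmodified Newton step can be uniform in the viscosity on a $C^\infty$-open set of guesses for these problems.

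We note three limitations. Theorem~\ref{main} gives density, not genericity, for the failure of the values, and the errors it produces may be very small. It says nothing about analytic guesses for a given analytic Hamiltonian. The Hamiltonian of Theorem~\ref{all} is specially built: it depends on time and is neither coercive nor strictly convex.

The proof regards the Newton sequence as a control system with control $u^0$. We force the gradients of successive iterates to agree along a characteristic that does not belong to $u$. The Newton step can be solved backward in $k$, so the system is flat in the sense of \cite{FLMR}. As in Coron's return method \cite{Co}, we use this to make a small excursion along which the linearized system behaves better: a high-frequency wave is amplified by one full derivative at each step. The mechanism resembles a chain of plasma echoes \cite{Be}. The wave gives one iterate a large second derivative, and this gives exponentially strong control of the next gradient. A scaling argument near $t=0$ inserts the construction into an arbitrary guess.

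Section~\ref{s2} fixes the setting. Section~\ref{s3} states Theorem~\ref{main} and a steering proposition, which is proved in Section~\ref{s4}. Section~\ref{s5} proves Theorem~\ref{main}, Section~\ref{s6} proves Theorem~\ref{all}, and Section~\ref{s7} treats small viscosity.

\section{Setting and the Newton Iteration}\label{s2}

\subsection{Notation}
We write $C_b^\infty$ for the Fr\'echet space of smooth functions with all derivatives bounded. The norm $\|\cdot\|_{C^m}$ involves all space-time derivatives up to order $m$, while $|\cdot|_m$ involves only spatial ones. The set of admissible guesses,
\[
\cA:=\{u^0\in C_b^\infty(\overline Q_T):u^0(\cdot,0)=g\},
\]
is a complete metric space. A subset is \emph{residual} if it contains a countable intersection of dense open sets.

\subsection{Assumptions}
\begin{ass}\label{A1}
$H$ is smooth, and $H$ and all its derivatives are bounded on sets where $p$ is bounded. Moreover, $g\in C_b^\infty(\R^n)$, and \eqref{HJ} has a solution $u\in C_b^\infty(\overline Q_T)$.
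\end{ass}
The last condition holds for small $T$, by the method of characteristics.
\begin{ass}\label{A2}
$n=1$, and $H_{pp}(x_0,0,g'(x_0))\ne0$ for some $x_0\in\R$.
\end{ass}

\subsection{Newton's method}
\begin{defn}[Newton sequence]
Given $u^0\in\cA$, let $u^{k+1}\in\cA$ solve
\begin{equation}\label{N}
u^{k+1}_t+H(x,t,Du^k)+D_pH(x,t,Du^k)\cdot(Du^{k+1}-Du^k)=0 .
\end{equation}
\end{defn}
This is a linear transport equation with coefficients in $C_b^\infty$. Hence each map $u^0\mapsto u^k$ is continuous on $\cA$ and smooth along smooth finite-dimensional families. It is also causal: changing $u^0$ after a given time does not affect $u^k$ before that time.

If $H$ is convex in $p$, then \eqref{N} is policy iteration \cite[Section 4]{GGKTZ}. In that case $u^k$ is a supersolution of \eqref{HJ} for $k\geq1$, and $u\le u^{k+1}\le u^k$.

\section{Generic Divergence of the Newton Iteration}\label{s3}

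\subsection{The main theorem}
\begin{thm}[Generic divergence]\label{main}
Suppose that Assumptions~\ref{A1}--\ref{A2} hold.
\begin{enumerate}
\item[(i)] For a residual set of $u^0\in\cA$, we have $\sup_k\|u^k_x\|_{L^\infty}=\infty$.
\item[(ii)] For a dense set of $u^0\in\cA$, the iterates do not converge pointwise to $u$, and $\liminf_k\|u^k-u\|_{L^\infty}>0$. If $H$ is convex in $p$, then $\lim_ku^k>u$ on a nonempty open set for these guesses.
\item[(iii)] Given positive numbers $\omega_k\to0$, we have $\sup_k\|u^k-u\|_{L^\infty}/\omega_k=\infty$ for a residual set of $u^0\in\cA$.
\end{enumerate}
\end{thm}

We first put the iteration in a normal form and state the steering result on which the proof rests.

\subsection{A normal form}
Replacing $u$ by $-u$ and $H(x,t,p)$ by $-H(x,t,-p)$ if necessary, we assume $H_{pp}(x_0,0,g'(x_0))>0$. For small $w\ge0$, let $\bar u_w$ solve the equation in \eqref{HJ} with initial data $g+w(x-x_0)$. These solutions exist on a common short time interval and depend smoothly on $w$, and $\bar u_0=u$.

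Put $\bar p=\p_x\bar u_w$, and let $X_t=H_p(X,t,\bar p(X,t))$ with $X(y,0)=x_0+y$. In the coordinates $(y,t)$, the equation for $\bar u_w+v$ reads $v_t+G(y,t,v_y)=0$, where
\[
G(y,t,q)=H(X,t,\bar p+q/X_y)-H(X,t,\bar p)-H_p(X,t,\bar p)\,q/X_y .
\]
After changing the time variable and shortening the time interval to length at most one,
\begin{equation}\label{G}
G(y,t,0)=G_q(y,t,0)=0,\qquad G_{qq}(0,t,0)=1 .
\end{equation}
We call this the \emph{$w$-normal form}, and we call the line $y=0$ the \emph{axis}. We usually omit the arguments $(y,t)$.

Newton's method commutes with these changes. Set
\[
v^k=u^k-\bar u_w,\quad q_k=v^k_y,\quad b_k=G_q(q_k),\quad F(q,q')=G(q)+G_q(q)(q'-q).
\]
Then $v^{k+1}_t+F(q_k,q_{k+1})=0$, so that
\begin{equation}\label{S}
\p_tq_{k+1}+\p_y[F(q_k,q_{k+1})]=0,
\end{equation}
or equivalently
\begin{equation}\label{S2}
\p_tq_{k+1}+b_k\p_yq_{k+1}=(\p_yb_k)(q_k-q_{k+1})-G_y(q_k).
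\end{equation}
A \emph{path of $b_k$} is a solution of $\dot\gamma=b_k(\gamma,t)$. If $\dot J=\p_yb_k(\gamma,t)J$, then along the path
\begin{equation}\label{path}
\frac d{dt}(Jq_{k+1})=\dot Jq_k-JG_y(q_k).
\end{equation}
Note that $G_y(q)=O(q^2)$.

For small $y,q,q'$, Taylor's formula gives
\begin{equation}\label{A}
G(q')-F(q,q')=\tfrac12A(q,q')^2,
\end{equation}
where
\[
A(q,q')=(q-q')\Big(2\int_0^1(1-\theta)G_{qq}(q+\theta(q'-q))\,d\theta\Big)^{1/2}.
\]
Near the origin, $A(q,q')=a$ has a unique smooth solution $q=B(a,q')$. Likewise, $q\mapsto G_q(q)$ has a smooth local inverse $\Gamma$.

\subsection{Alignment and steering}
Until the end of Section~\ref{s4}, a \emph{sequence} is any solution $(q_k)_{k\geq0}\subset C_b^\infty$ of \eqref{S}. The initial values of $q_1,q_2,\dots$ are fixed, and $q_0$ is the \emph{control}. We refer to $k$ as the \emph{level}.

Fix $\delta>0$. An open time interval is \emph{free} if $q_0=\delta y$ near the axis during that interval. A sequence is \emph{$k$-aligned} at time $t$ if $q_j(0,t)=0$ for $0\le j\le k$.

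By \eqref{path} and induction, a sequence that is $k$-aligned at one time of a free interval is $k$-aligned throughout it. In that case set, for $j\le k$,
\[
P_j=\p_yq_j(0,t)=\p_yb_j(0,t),\qquad J_j=\exp\int P_j\,dt,
\]
and put $D_0=\delta$ and $D_j=P_{j-1}-P_j$ for $j\geq1$. Then $J_kq_{k+1}(0,t)$ is constant. Differentiating \eqref{S2} on the axis gives
\begin{equation}\label{ric}
\dot P_{j+1}=P_j^2-2P_jP_{j+1}\qquad(j<k).
\end{equation}
It follows that
\begin{equation}\label{D}
\ddot J_j=D_j^2J_j\quad(j\le k),\qquad \frac d{dt}(J_j^2D_{j+1})=J_j^2D_j^2\quad(j<k).
\end{equation}
By induction, $J_j^2D_{j+1}$ is strictly increasing. Hence \emph{each $D_j$ has at most one zero} in the interval.

\begin{prop}[Steering the next level]\label{steer}
Let $K\ge2$, let the sequence be $K$-aligned on a free interval $I$, and let $\eta,r,R>0$. Choose one of the conclusions below. There is $f\in C_b^\infty$, supported in a compact subset of $I$ in time, with $\|f\|_{C^K}<\eta$, such that this conclusion holds for every control $\tilde q_0$ that equals $q_0$ before $I$ and equals $q_0+f$ on $[-r,r]\times I$.
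\begin{enumerate}
\item[(a)] The new sequence is $(K+1)$-aligned near the right end of $I$.
\item[(b)] $|\tilde q_{K+1}(0,t)|>R$ for some $t\in I$.
\end{enumerate}
\end{prop}
No smallness of $q_{K+1}$ is assumed. This is what allows (a) to be applied repeatedly.

\section{Steering the Newton Iterates}\label{s4}

\subsection{Linear estimates}
For $\lambda\ge1$, write $f=O_\lambda(\alpha)$ if $|\p_y^if|\le C_i\alpha\lambda^i$ for all $i\geq0$, with $C_i$ independent of $\lambda$.

\begin{lem}\label{lin}
\begin{enumerate}
\item[(i)] Let $f_t+(bf)_y=S_y$ and $f(\cdot,0)=0$, with $b$ bounded. If $b_y=O_\lambda(1)$ and $S=O_\lambda(\alpha)$, then $f=O_\lambda(\lambda\alpha)$.
\item[(ii)] Fix a sequence $(q_j)$. If $|\tilde q_0-q_0|_K\le1$, then $|\tilde q_j-q_j|_{K-j}\le C|\tilde q_0-q_0|_K$ for $j\le K$.
\item[(iii)] Let $L\ge0$ and $\kappa=e^{-L}/2$. Consider two solutions $(q_0,\dots,q_k)$ of \eqref{S} on $[-r,r]\times I$, with the same control and the same values at the left end of $I$. Suppose that one of them satisfies $|b_j|\le L|y|+\kappa^kr$ for $j<k$. Then they agree at each level $j\le k$ for $|y|\le\kappa^jr$.
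\end{enumerate}
\end{lem}
\begin{proof}
For (i), differentiate $i$ times, apply Gronwall's inequality along paths, and use induction on $i$. The bound on $\p_y^if$ uses $i+1$ derivatives of $b$ and $S$. Part (ii) follows in the same way, because $d_j=\tilde q_j-q_j$ satisfies
\begin{equation}\label{diff}
\p_td_{j+1}+\p_y(\tilde b_jd_{j+1})=-\p_y[F(\tilde q_j,q_{j+1})-F(q_j,q_{j+1})].
\end{equation}
For (iii), a backward path of $b_j$ starting in $|y|\le\kappa^{j+1}r$ stays in $|y|\le 2e^L\kappa^{j+1}r=\kappa^jr$. Now use \eqref{path} and induction on $j$.
\end{proof}

\subsection{Solving the Newton step backward}
Near the axis we can prescribe level $k$ and recover the lower levels from it, at a polynomial cost.

\begin{lem}\label{flat}
Given $k,m\ge0$ and $L>0$, there are $N=N(k,m)\ge4$ and $\Lambda_0=\Lambda_0(G,k,m,L)$ with the following property. Let $I=[t_0,t_1]$ lie in a free interval on which the sequence is $k$-aligned. Let $\Lambda\ge\Lambda_0$, and suppose that, on $[-1,1]\times I$,
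\[
\|q_j\|_{C^N}\le\Lambda,\quad|D_j|\ge\Lambda^{-1}\quad(j\le k),\qquad|\p_yb_j|\le L\quad(j<k).
\]
Let $\xi=(\xi_1,\xi_2)$ be a smooth function of time, supported in $I$, with $\|\xi\|_{C^N}\le\Lambda^{-N}$. Then there is $f\in C_b^\infty$, supported in $\R\times I$, with $\|f\|_{C^m}\le\Lambda^N\|\xi\|_{C^N}$, such that the sequence with control $q_0+f$ is $k$-aligned at $t_1$ and
\begin{equation}\label{out}
\tilde b_k(y,t)=b_k(y-\xi_1(t),t)+\xi_2(t)\qquad\text{for }|y|\le\Lambda^{1-N},\ t\in I.
\end{equation}
\end{lem}
\begin{proof}
Write $\xi=s\xi^0$ with $\|\xi^0\|_{C^N}=1$, and treat $s$ as a variable. Call a function of $(y,t,s)$ \emph{tame of order $M$} if it is smooth for $|y|,|s|\le\Lambda^{-C}$ and $t\in I$, with $C^M$ norm at most $\Lambda^C$. Here $C$ depends only on $k,m$, and it may increase finitely many times.

Set $q_k^s=\Gamma(b_k(y-s\xi^0_1,t)+s\xi_2^0)$. This function is tame of order $m+2k+3$. Suppose that $j\ge1$ and that $q_j^s$ is tame of order $m+2j+3$, with $q_j^0=q_j$. Put
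\[
W^s=\p_tq_j^s+\p_y[G(q_j^s)].
\]
By \eqref{S} and \eqref{A}, $W^0=\frac12\p_y[A(q_{j-1},q_j)^2]$. Hence, on the axis, $W^0=0$ and $\p_yW^0=D_j^2\ge\Lambda^{-2}$. On a smaller box of polynomial size we have $\p_yW^s\ge\frac12\Lambda^{-2}$. After a further polynomial restriction on $s$, the function $W^s(\cdot,t)$ has exactly one zero $z=z(t,s)$ there. Define
\[
a^s=\operatorname{sgn}(D_j)\,(y-z)\Big(2\int_0^1(1-\theta)\,\p_yW^s(z+\theta(y-z),t)\,d\theta\Big)^{1/2},
\]
and set $q_{j-1}^s=B(a^s,q_j^s)$. Since $\frac12\p_y(a^s)^2=W^s$, the pair $(q^s_{j-1},q^s_j)$ solves \eqref{S}. Differentiating $z$ and the square root produces only denominators bounded below by powers of $\Lambda^{-1}$. Thus $q^s_{j-1}$ is tame of order $m+2j+1$.

By induction, these formulas return $q_j^s=q_j$ when $s=0$. They extend to times slightly outside $I$, where they also return $q_j$. Therefore $q_j^s-q_j$ extends smoothly by zero outside $I$. Its $C^m$ norm is at most $\Lambda^C|s|$ for $|y|\le2r$, where $r=\frac12\Lambda^{-C}$.

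Let $f$ be $q_0^s-q_0$ multiplied by a cutoff that equals one on $[-r,r]$. For $j<k$, we have $|G_q(q_j^s)|\le L|y|+\Lambda^{C+1}|s|$. If $N$ and $\Lambda_0$ are large, Lemma~\ref{lin}(iii) shows that the sequence with control $q_0+f$ equals $(q^s_j)_{j\le k}$ for $|y|\le\Lambda^{1-N}$. The conclusions follow.
\end{proof}

For a compact interval $I$, let $\chi_I$ be the function $\exp(-1/(1-t^2))$, transferred affinely from $[-1,1]$ to $I$ and extended by zero. It satisfies $\dot\chi_I^2\le C\chi_I$. Also, $\ddot\chi_I$ has exactly two zeros inside $I$, both simple, and $|\dot\chi_I|\le\ddot\chi_I$ near the endpoints.

A \emph{kick at level $k$ on $I$} is the perturbation of Lemma~\ref{flat} with $\xi=(s\chi_I,s\dot\chi_I)$.

\begin{lem}\label{kick}
In the setting of Lemma~\ref{flat}, suppose that \eqref{out} holds with $\xi=(s\chi_I,s\dot\chi_I)$ and $|s|\le c\Lambda^{-N}$, where $c>0$ depends only on $G$, $N$, and $|I|$. Normalize $J=J_k$ by $J(t_0)=1$, and set $Z=\int_ID_k^2J\chi_I\,dt$. Then
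\begin{equation}\label{K}
J(t_1)\,\tilde q_{k+1}(0,t_1)=\tilde q_{k+1}(0,t_0)-\vartheta(s)\,sZ,\qquad\tfrac12\le\vartheta(s)\le\tfrac32,
\end{equation}
where $\vartheta(s)s$ is continuous. If $k\ge1$ and $s\ne0$, then $\tilde b_{k-1}(s\chi_I,t)\ne s\dot\chi_I$ for all but finitely many $t\in I$.
\end{lem}
\begin{proof}
Write $\chi=\chi_I$. By \eqref{out}, $\gamma=s\chi$ is a path of $\tilde b_k$, and $\p_y\tilde b_k=P_k$ along it. By \eqref{G}, along this path
\[
\tilde q_k=\Gamma(s\chi,t,s\dot\chi)=s\dot\chi+O(s^2\chi),\qquad G_y(\tilde q_k)=O(s^2\chi).
\]
Integrate \eqref{path}. By \eqref{D}, $\int\dot J\dot\chi=-\int\ddot J\chi=-Z$. The remaining terms are bounded by $Cs^2\Lambda\int J\chi\le Cs^2\Lambda^3Z$. This proves \eqref{K}.

Suppose that $\tilde b_{k-1}(\gamma,t)=\dot\gamma$ at some time. Then $\tilde q_{k-1}=\tilde q_k$ at that point, since both are small. By \eqref{S2}, the function
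\[
E(t)=\frac d{dt}\tilde q_k(\gamma,t)+G_y(\tilde q_k)
\]
vanishes at that time. The formula for $\tilde q_k$ gives $E/s=(1+O(s))\ddot\chi+O(|s\dot\chi|)$, and $E/s\to\ddot\chi$ in $C^1$ as $s\to0$. Hence, for small $s$, $E$ has exactly two zeros inside $I$.
\end{proof}

\subsection{Amplifying a wave}
Fix $K\ge2$ and $\psi\in C_b^\infty(\R)$ with $\psi^{(K+1)}(0)=1$. The linearization of \eqref{S} about a sequence is
\begin{equation}\label{ell}
\p_t\ell_{j+1}+\p_y(b_j\ell_{j+1})=\p_y(a_j\ell_j),\qquad a_j=G_{qq}(q_j)(q_j-q_{j+1}),
\end{equation}
with zero initial values. We take $\ell_0=\beta(t)\psi(\lambda y)$, where $\beta$ is smooth. Lemma~\ref{lin}(i) gives $\ell_j=O_\lambda(\lambda^j)$. We show that this bound is attained after a small change of the control.

Along a curve $\gamma$, consider the uniformly bounded functions
\[
e_j(t)=\lambda^{-K-1}\,\p_y^{K+1-j}\ell_j(\gamma(t),t),\qquad0\le j\le K.
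\]
Let $1\le j\le K$, and differentiate the equation for $\ell_j$ exactly $K+1-j$ times. If $\gamma$ is a path of $b_{j-1}$, we obtain
\begin{equation}\label{E1}
\dot e_j+(K+2-j)(\p_yb_{j-1})\,e_j=a_{j-1}e_{j-1}+O(\lambda^{-1}).
\end{equation}
Differentiating once less gives, along any smooth curve,
\[
\frac d{dt}\Big[\lambda^{-K-1}\p_y^{K-j}\ell_j(\gamma,t)\Big]=(\dot\gamma-b_{j-1})\,e_j+O(\lambda^{-1}).
\]
The bracket is $O(\lambda^{-1})$. Therefore, as $\lambda\to\infty$,
\begin{equation}\label{E2}
e_j\rightharpoonup0\ \text{ weakly-$*$ on any interval where }\dot\gamma\ne b_{j-1}(\gamma,t)\text{ a.e.}
\end{equation}

\begin{lem}\label{amp}
Let $1\le k\le K$, let the sequence be $k$-aligned on a free interval $I$, and fix $m$ and $\eta>0$. There are $f$ and $\beta$, supported in a compact subset of $I$ in time, with $\|f\|_{C^m}<\eta$, such that the following holds at all later times in $I$. The sequence with control $q_0+f$ is $k$-aligned, and its linearization satisfies $\limsup_{\lambda\to\infty}|e_k(t)|>0$ on the axis.
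\end{lem}
\begin{proof}
We use induction on $k$. Choose a compact subinterval of $I$ on which $D_0,\dots,D_{k-1}$ do not vanish, and divide it into four equal consecutive intervals $I_1,\dots,I_4$.

There is a neighborhood $\mathcal V$ of zero in $C_b^\infty$, contained in $\{\|f\|_{C^m}<\eta/2\}$, with the following property. Change the control by an element of $\mathcal V$. Suppose that the new sequence is $(k-1)$-aligned on a free neighborhood of an interval $I'\subset I_3\cup I_4$ of length $|I_1|$. Then a kick at level $k-1$ on $I'$, of $C^m$ norm less than $\eta/2$, makes it $k$-aligned. Indeed, if $\mathcal V$ is small, the constants in Lemmas~\ref{flat}--\ref{kick} and a lower bound on $Z$ are uniform, while $q_k(0,\cdot)$ is as small as we wish. So the right-hand side of \eqref{K} has a zero.

\emph{Step 1. Breaking the alignment.} Apply a small nonzero kick at level $k-1$ on $I_1$. By \eqref{K}, $q_k(0,t)\ne0$ afterwards. If $k\ge2$, apply the induction hypothesis in the interior of $I_2$. We take this second perturbation so small that $q_k(0,t)$ remains nonzero and the total perturbation lies in $\mathcal V$. If $k=1$, simply take $\beta=\chi_{I_2}$.

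\emph{Step 2. Passing the wave to level $k$.} On the axis in $I_3$, we have $a_{k-1}=-q_k\ne0$. Suppose that $k\geq2$. By \eqref{E1} and the induction hypothesis, there is a sequence $\lambda\to\infty$ along which $e_{k-1}$ and $e_k$ converge uniformly on $I_3$, and the limit of $e_{k-1}$ is nontrivial. Since $a_{k-2}=0$ on the axis, that limit solves a homogeneous equation and never vanishes. By \eqref{E1}, the limit of $e_k$ is nonzero at some interior time $t'$ of $I_3$. For $k=1$, the same conclusion follows from \eqref{E1}, because $e_0=\beta\geq0$ and $a_0$ has a fixed sign on the axis after $I_1$.

\emph{Step 3. Restoring the alignment.} Apply the kick described above on $I'=[t',t'']$, where $t''=t'+|I_1|$. Its parameter $s$ is nonzero. Along $\gamma=s\chi_{I'}$, Lemma~\ref{kick} and \eqref{E2} give $e_{k-1}\rightharpoonup0$ if $k\geq2$. If $k=1$, then $e_0=0$ on $I'$. Since $\gamma$ is a path of the new $b_{k-1}$, equation \eqref{E1} yields
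\[
e_k(t'')=c\,e_k(t')+o(1),\qquad c>0.
\]
Both endpoints of $\gamma$ lie on the axis. After $t''$, we have $a_{k-1}=0$ on the axis, so the limit of $e_k$ remains nonzero.
\end{proof}

\subsection{Creating a large second derivative}
We use the following consequence of Brouwer's theorem. Suppose that $\Xi$ is $C^1$, $\Xi(0)=0$, and $D\Xi(0)$ is invertible. Then every continuous map that is uniformly close to $\Xi$ near $0$ has a zero close to $0$.

\begin{lem}\label{stiff}
Let $K\geq2$, let the sequence be $K$-aligned on a free interval $I$, let $\eta>0$, and choose a sign $\pm$. There are an interval $[t_3,t_4]\subset I$, a sequence $\lambda\to\infty$, and controls $\hat q_0$ depending on $\lambda$, with the following properties. The difference $\hat q_0-q_0$ is supported in a compact subset of $I\cap\{t<t_3\}$ in time, and its $C^K$ norm is less than $\eta/2$. On $[t_3,t_4]$ the new sequence is $K$-aligned, and
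\[
\pm\hat P_K\ge c\sqrt\lambda,\qquad|\hat D_j|\ge c\quad(j\le K).
\]
Moreover, $\hat q_j$ is bounded uniformly in $\lambda$ for $j\le K$, and
\begin{equation}\label{hat}
\p_y\hat q_j=O_\lambda(1)\quad(j<K),\qquad\p_y\hat q_K=O_\lambda(\sqrt\lambda).
\end{equation}
Each space-time derivative of $\hat q_0,\dots,\hat q_K$ is bounded by a power of $\lambda$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{amp} with $k=m=K$ and tolerance $\eta/4$, and denote the resulting sequence again by $(q_j)$. Choose $t_1<t_2<t_3<t_4$ in $I$, after the supports of $f$ and $\beta$, so that no $D_j$ vanishes on $[t_3,t_4]$. Fix a sequence $\lambda\to\infty$ along which $e_K(t_1)$ has a nonzero limit.

\emph{Step 1. Correction parameters.} Let $c_0=\sum_{i=0}^K\sigma_i\theta_i$ with $\theta_i\in C_c^\infty(t_1,t_2)$. Let $(q_j^\sigma)$ have control $q_0+c_0(t)$, and let $\gamma^\sigma$ be the path of $b^\sigma_{K-1}$ with $\gamma^\sigma(t_1)=0$. We claim that the $\theta_i$ can be chosen so that
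\[
\Xi(\sigma)=\big(\gamma^\sigma(t_2),q_1^\sigma(0,t_2),\dots,q_K^\sigma(0,t_2)\big)
\]
has invertible derivative at $0$.

By \eqref{ell}, the variations $h$ of $\gamma^\sigma$ and $c_j$ of $q_j^\sigma(0,\cdot)$ satisfy
\[
\dot h=P_{K-1}h+c_{K-1},\qquad\dot c_j=-P_{j-1}c_j+D_jc_{j-1}\quad(1\le j\le K),
\]
with zero values at $t_1$. Suppose that a covector annihilates their values at $t_2$ for every $c_0\in C_c^\infty(t_1,t_2)$. Use it as terminal data for
\begin{gather*}
\dot\nu=-P_{K-1}\nu,\qquad\dot\nu_K=P_{K-1}\nu_K,\\
\dot\nu_j=P_{j-1}\nu_j-D_{j+1}\nu_{j+1}-\mathbf 1_{\{j=K-1\}}\nu\qquad(1\le j<K).
\end{gather*}
Then $\frac d{dt}(\nu h+\sum_{j\geq1}\nu_jc_j)=D_1\nu_1c_0$, so $\nu_1\equiv0$. Successively, $\nu_j\equiv0$ for all $j<K$, and $D_K\nu_K+\nu\equiv0$. Now $\nu_K=C_1J_{K-1}$ and $\nu=C_2/J_{K-1}$, while $J_{K-1}^2D_K$ is strictly increasing. Hence $C_1=C_2=0$, which proves the claim.

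\emph{Step 2. Adding the wave.} Set $\alpha_j=\lambda^{j-K-1/2}$, let $\alpha$ be $\alpha_0$ or $-\alpha_0$, and put $\hat q_0=q_0^\sigma+\alpha\ell_0$. Note that $\|\alpha\ell_0\|_{C^K}=O(\lambda^{-1/2})$. Let $\ell_j$ solve \eqref{ell} about $(q_j^\sigma)$. We claim that, uniformly for $|\sigma|\le1$,
\begin{equation}\label{grade}
d_j:=\hat q_j-q_j^\sigma=O_\lambda(\alpha_j),\qquad\rho_j:=d_j-\alpha\ell_j=O_\lambda(\alpha_j^2)\qquad(j\le K).
\end{equation}
This holds for $j=0$. Assume it for some $j<K$. Since $\lambda\alpha_j\le1$, we have $\p_y\hat b_j=O_\lambda(1)$. Thus \eqref{diff} and Lemma~\ref{lin}(i) give $d_{j+1}=O_\lambda(\alpha_{j+1})$. Subtracting \eqref{ell} and using Taylor's formula,
\[
\p_t\rho_{j+1}+\p_y(b^\sigma_j\rho_{j+1})=\p_y\big[a^\sigma_j\rho_j+O_\lambda(\alpha_j\alpha_{j+1})\big].
\]
Hence $\rho_{j+1}=O_\lambda(\alpha_{j+1}^2)$. This proves \eqref{grade}, and \eqref{hat} follows. Time derivatives are estimated from \eqref{S}.

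\emph{Step 3. Realignment.} By \eqref{grade}, the continuous map
\[
\sigma\mapsto\big(\gamma^\sigma(t_2),\hat q_1(0,t_2),\dots,\hat q_K(0,t_2)\big)
\]
converges uniformly to $\Xi$. It therefore has zeros $\sigma_\lambda\to0$, and we take $\sigma=\sigma_\lambda$. The sequence $(\hat q_j)$ is then $K$-aligned from $t_2$ on.

The path $\gamma^{\sigma_\lambda}$ begins and ends on the axis, and $a^{\sigma_\lambda}_{K-1}\to0$ uniformly along it. By \eqref{E1}, $\lambda^{-K-1}\p_y\ell_K(0,t_2)$ has a nonzero limit. By \eqref{grade},
\[
\hat P_K(t_2)=\alpha\,\p_y\ell_K(0,t_2)+O(1).
\]
Choose the sign of $\alpha$ so that $\pm\hat P_K(t_2)\ge c\sqrt\lambda$. For $j<K$, \eqref{grade} gives $\hat P_j\to P_j$ uniformly. Equation \eqref{ric} then propagates the bound on $\hat P_K$ to $[t_3,t_4]$, with a smaller $c$. The bounds on $\hat D_j$ follow.
\end{proof}

\subsection{Proof of the steering proposition}
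\begin{proof}[Proof of Proposition~\ref{steer}]
It suffices to treat the control $q_0+f$. Indeed, we may decrease $\eta$. By Lemma~\ref{lin}(ii), the sequence with this control satisfies $|\tilde b_j|\le L|y|+C\eta$ on $\R\times I$ for $j\le K$, with $L$ and $C$ depending only on the original sequence. Lemma~\ref{lin}(iii), with $k=K+1$, then shows that changing the control for $|y|>r$ does not affect levels $0,\dots,K+1$ on the axis.

Take $(\hat q_j)$ from Lemma~\ref{stiff}. Lemma~\ref{flat} applies to it on $[t_3,t_4]$ with $k=m=K$, with $L$ independent of $\lambda$, and with $\Lambda\geq\lambda^2$ a fixed power of $\lambda$. Below, $\xi$ is a linear combination of fixed functions, with coefficients of size at most $s_*=\lambda^{-C_*}$. For a large fixed $C_*$, Lemmas~\ref{flat}--\ref{kick} apply, and the additional perturbation has $C^K$ norm at most $1/\lambda$.

\emph{Proof of (b).} Choose the sign so that $\hat P_K\le-c\sqrt\lambda$, and apply a kick at level $K$ on $[t_3,t_4]$. Then $Z/J(t_4)\ge ce^{c\sqrt\lambda}$, after decreasing $c$. By \eqref{K}, the values of $\tilde q_{K+1}(0,t_4)$ for $s=s_*$ and $s=-s_*$ differ by at least $cs_*e^{c\sqrt\lambda}$. This tends to infinity, so one of the two kicks gives (b).

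\emph{Proof of (a).} Choose the sign so that $\hat P_K\ge c\sqrt\lambda$. Let $\bar t$ be the midpoint of $[t_3,t_4]$, and put $\chi_1=\chi_{[t_3,\bar t]}$ and $\chi_2=\chi_{[\bar t,t_4]}$. Apply Lemma~\ref{flat} with
\[
\xi_1=s'\chi_2,\qquad\xi_2=s\chi_1+s'\dot\chi_2,\qquad0\le s\le s_*,\quad|s'|\le s_* .
\]
The function $\hat q_{K+1}$ may be exponentially large at some points. We first choose $s$ to avoid them.

By \eqref{S2} and \eqref{hat}, $\p_t\hat q_{K+1}+\p_y(\hat b_K\hat q_{K+1})=O(\sqrt\lambda)$. Since $\hat b_K$ is uniformly bounded, integration over a backward cone gives
\begin{equation}\label{L1}
\int_{-1}^1|\hat q_{K+1}(y,t_3)|\,dy\le C\sqrt\lambda .
\end{equation}
Also $|\p_y^2\hat b_K|\le C\lambda^{3/2}$, so $\p_y\hat b_K\ge0$ for $|y|\le\Lambda^{1-N}$.

Let $\gamma_s$ be the backward path of $\hat b_K+s\chi_1$ from $(0,\bar t)$. Since $y\hat b_K\ge0$ in this strip, $|\gamma_s|\le s$, and $\gamma_s$ is a path of $\tilde b_K$. Its Jacobian $J_s$, normalized by $J_s(t_3)=1$, is nondecreasing. With $z(s)=\gamma_s(t_3)$, the variational equation gives
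\[
-z'(s)=\int\frac{\chi_1}{J_s}\,dt\ge\frac c{J_s(\bar t)} .
\]
By \eqref{path}, $\mu(s):=\tilde q_{K+1}(0,\bar t)$ does not depend on $s'$, and
\[
|\mu(s)|\le\frac{|\hat q_{K+1}(z(s),t_3)|}{J_s(\bar t)}+C\le C|\hat q_{K+1}(z(s),t_3)|\,|z'(s)|+C .
\]
Integrate over $[0,s_*]$ and use \eqref{L1}. We find $s$ with $|\mu(s)|\le C\sqrt\lambda/s_*$.

On $[\bar t,t_4]$, formula \eqref{K} gives
\[
J(t_4)\,\tilde q_{K+1}(0,t_4)=\mu(s)-\vartheta(s')s'Z,\qquad Z\ge ce^{c\sqrt\lambda}.
\]
For large $\lambda$, the right-hand side changes sign on $[-s_*,s_*]$. Choose $s'$ to be a zero. The lower levels are aligned at $t_4$ by Lemma~\ref{flat}, so (a) holds.
\end{proof}

\section{Proof of Generic Divergence}\label{s5}

\subsection{Prescribing a high iterate near the initial time}
Fix $u^0\in\cA$ and $m\ge1$, and use the $0$-normal form, so that $v^k=u^k-u$. Along paths of $b_k$,
\begin{equation}\label{val}
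\frac d{dt}v^{k+1}=q_kG_q(q_k)-G(q_k).
\end{equation}
By induction, $v^j=t^{n_j}\phi_j$ with $\phi_j$ smooth, where $n_0=1$, $n_{j+1}=2n_j+1$, and
\[
\phi_{j+1}(y,0)=\frac{G_{qq}(y,0,0)}{2n_{j+1}}\big(\p_y\phi_j(y,0)\big)^2 .
\]
Thus $\p_y\phi_j(0,0)$ depends only on the first $j+1$ derivatives of $\phi_0(\cdot,0)$ at $0$. It is affine in the last of them, with coefficient a positive multiple of $\prod_{i<j}\p_y\phi_i(0,0)$. After an arbitrarily small change of $u^0$, we may therefore assume
\begin{equation}\label{gen}
\p_y\phi_j(0,0)\ne0\qquad(0\le j<m).
\end{equation}
For small $\tau>0$, let $\mathcal B_\tau=[-3\tau,3\tau]\times[\tau,5\tau]$.

\begin{lem}\label{pull}
Assume \eqref{gen} and fix $C_0>0$. For all sufficiently small $\tau$, the following holds. Let $\Phi\in C^\infty(\mathcal B_\tau)$ vanish near $t=\tau$ and $t=5\tau$, and suppose that its space-time derivatives satisfy
\begin{equation}\label{Phi}
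|\p^i\Phi|\le C_0\tau^{n_m+1/2-i}\qquad(0\le i\le2m).
\end{equation}
Then there is $u^0_\Phi\in\cA$, with $\|u^0_\Phi-u^0\|_{C^m}\le C\tau$, whose $m$-th iterate equals $u^m+\Phi$ on $[-\tau,\tau]\times[\tau,5\tau]$. The constant $C$ is independent of $\tau$ and $\Phi$. Changing $\Phi$ in a closed time interval changes $u^0_\Phi$ only in that interval.
\end{lem}
\begin{proof}
Say that a function on $\mathcal B_\tau$ has \emph{size $\alpha$ to order $M$} if its derivatives of order $i\le M$ are bounded by $C\alpha\tau^{-i}$. Starting from $\tilde v^m=v^m+\Phi$, we construct $\tilde v^j$ so that $\tilde v^j-v^j$ has size $\epsilon_j\tau^{n_j}$ to order $m+j$, where $\epsilon_j=\tau^{m-j+1/2}$.

Let $j\ge1$. By \eqref{A}, $v^j_t+G(q_j)=\frac12A(q_{j-1},q_j)^2$. By \eqref{gen}, $A(q_{j-1},q_j)$ is $t^{n_{j-1}}$ times a smooth function that does not vanish near the origin. Replacing $v^j$ by $\tilde v^j$ changes $v^j_t+G(q_j)$ by a function of size $\epsilon_j\tau^{n_j-1}=\epsilon_j\tau^{2n_{j-1}}$. Hence
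\[
\tilde q_{j-1}=B\Big(\pm\sqrt{2\big(\tilde v^j_t+G(\tilde v^j_y)\big)},\ \tilde v^j_y\Big),
\]
with the sign of $A(q_{j-1},q_j)$, is well defined and smooth. It satisfies $\tilde v^j_t+F(\tilde q_{j-1},\tilde v^j_y)=0$. The difference $\tilde q_{j-1}-q_{j-1}$ has size $\epsilon_j\tau^{n_{j-1}}$ to order $m+j-1$. Set
\[
\tilde v^{j-1}=v^{j-1}+\int_0^y(\tilde q_{j-1}-q_{j-1})\,dy' .
\]
The integration gains a factor $\tau$, which completes the induction.

Define $u_\Phi^0-u^0$ by multiplying $\tilde v^0-v^0$ by a cutoff in $y/\tau$ that equals one for $|y|\le2\tau$. This difference has size $\tau^{m+3/2}$ to order $m$. All velocities $G_q(\tilde v^j_y)$ are $O(\tau)$, so paths move by $O(\tau^2)$ in $\mathcal B_\tau$. By induction, the true $j$-th iterate equals $u+\tilde v^j$ for $|y|\le2\tau-Cj\tau^2$. The last assertion holds because the construction is local in time.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
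\begin{proof}
We keep the notation above and put $K_0=2m$.

\emph{Step 1. Aligning $K_0$ levels on a wrong characteristic.} Let $y_w$ be the space coordinate of the $w$-normal form, viewed as a function on $\mathcal B_\tau$. Choose $\theta\in C_c^\infty(1,5)$ with $\theta\ge0$ and $\theta=1$ on $[2,4]$. Set
\[
S_0=\tau^{n_m-1/2},\qquad S_{i+1}=S_i^2,\qquad\delta=S_0/\tau .
\]
Let $c_0=\sum_{i=1}^{K_0}\sigma_i\theta_i$, where $\theta_i\in C_c^\infty(2,3)$ and $|\sigma|\le1$. Define
\[
\Phi=\theta(t/\tau)\Big[v^m(0,t)-v^m(y,t)+(\bar u_w-u)+\frac\delta2y_w^2+S_0\,y\,c_0(t/\tau)\Big].
\]
For $w=0$, this satisfies \eqref{Phi} with a constant $C_0/3$ independent of $\tau$ and $\sigma$.

Take first $w=0$. Let $\tilde q_j$ be the gradients generated by $u^0_\Phi$, and rescale them by
\[
V_i(Y,s)=S_i^{-1}\tilde q_{m+i}(\tau Y,\tau s).
\]
As $\tau\to0$, we have $V_0\to\theta(s)(Y+c_0(s))$ for $|Y|\le1$. Also $V_i(\cdot,1)\to0$, because $n_{m+i}\ge2^in_m$. By \eqref{S}, $V_{i+1}$ solves a linear conservation law with velocity $G_q(S_iV_i)$ and source
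\[
\p_Y\Big[S_i^{-2}(qG_q-G)\big|_{q=S_iV_i}\Big].
\]
By \eqref{G}, the velocity tends to zero and the bracket tends to $V_i^2/2$. By induction, each $V_i$ converges with all its $Y$-derivatives, locally in $|Y|<1$ and uniformly in $s$ and $\sigma$. The limit is $\Pi_i(s)Y+c_i(s)$, where
\[
\Pi_0=\theta,\qquad\dot\Pi_{i+1}=\Pi_i^2,\qquad\dot c_{i+1}=\Pi_ic_i,\qquad\Pi_i(1)=c_i(1)=0 .
\]
Every $\Pi_i$ is positive on $[2,3]$. If a covector annihilates $(c_i(3))_{i=1}^{K_0}$ for all $c_0$, then the adjoint solution, defined by $\dot\nu_i=-\Pi_i\nu_{i+1}$ and $\dot\nu_{K_0}=0$, has $\nu_1\equiv0$ on $(2,3)$. It therefore vanishes. So we may choose the $\theta_i$, independently of $\tau$, such that the linear map $\sigma\mapsto(c_i(3))_{i=1}^{K_0}$ is invertible.

Fix $\tau$ so small that $\sigma\mapsto(V_i(0,3))_{i=1}^{K_0}$ is close to this linear map. For $w>0$, consider the corresponding map formed from the gradients in the $w$-normal form, evaluated on the $w$-axis at the same physical time. It converges uniformly to the previous map as $w\to0$. Fix a small $w>0$. By Brouwer's theorem this map has a zero $\sigma$, and \eqref{Phi} holds with $C_0/2$.

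From now on we use the $w$-normal form and renumber level $m+i$ as level $i$. On the time interval $I_*$ corresponding to $(3\tau,4\tau)$, the control equals $\delta y_w$ in a strip $|y_w|\le r$ contained in $|y|\le\tau$. Thus $I_*$ is free, and the sequence is $K_0$-aligned on it.

Given $f$ as in Proposition~\ref{steer}, add $\int_0^{y_w}f$ to $\Phi$. If $\eta$ is small, \eqref{Phi} remains valid, because $K\ge2m$. By Lemma~\ref{pull} and causality, the new control is unchanged before the support of $f$, and it is increased by $f$ in the strip. Hence Proposition~\ref{steer} applies to the iterates of the new guess.

\emph{Step 2. Proof of (i).} Apply Proposition~\ref{steer}(b) with $K=K_0$. We obtain a guess within $C\tau$ of $u^0$ in $C^m$, one of whose iterates has an arbitrarily large gradient. Here $m$ is arbitrary and $\tau$ is arbitrarily small. Thus, for each integer $R$, the open set $\{u^0:\sup_k\|u_x^k\|_{L^\infty}>R\}$ is dense. Intersecting over $R$ proves (i).

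\emph{Step 3. Aligning all levels.} Return to the guess of Step~1. Choose times $t_{K_0}<t_{K_0+1}<\cdots$ in $I_*$ with limit $t_*\in I_*$. For $K=K_0,K_0+1,\dots$, apply Proposition~\ref{steer}(a) on $(t_K,t_{K+1})$. Choose the tolerances so that the $K$-th addition to $\Phi$ has $C^K$ norm at most $2^{-K}$, and so that all the additions together satisfy \eqref{Phi} with $C_0/2$.

The resulting $\Phi$ is smooth and satisfies \eqref{Phi}. Hence $u^0_\Phi$ is admissible and lies within $C\tau$ of $u^0$ in $C^m$. By causality, its sequence is $K$-aligned at $t_K$ for every $K\geq K_0$. Each level is continuous, so every level vanishes on the axis at $t_*$. The remaining part of $I_*$ is free, so every level vanishes on the axis there as well.

\emph{Step 4. Proof of (ii) and (iii).} Return to the $0$-normal form and the original numbering. Step~3 gives an arc $y=\gamma(t)$, $t'\le t\le t''$, which is a path of every $b_k$ with $k\ge m$. Along it,
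\[
q_k=\bar q:=\p_y(\bar u_w-u).
\]
The function $\p_x(\bar u_w-u)$ solves a linear continuity equation with initial value $w$. Thus $\bar q$ is positive and small. By \eqref{G}, both $\dot\gamma=G_q(\bar q)$ and $\bar qG_q(\bar q)-G(\bar q)$ are positive. By \eqref{val},
\[
v^{k+1}(\gamma(t''),t'')-v^{k+1}(\gamma(t'),t')=c>0\qquad(k\ge m),
\]
with $c$ independent of $k$. This proves the first assertion of (ii).

Suppose that $H$ is convex. Let $t'<t<t''$ and $\gamma(t')<y<\gamma(t)$. The backward path of $b_k$ from $(y,t)$ cannot cross $\gamma$, so it moves at least $y-\gamma(t')$ during $[t',t]$. By convexity and \eqref{G}, for $|z|\le1$,
\[
q_kG_q(q_k)-G(q_k)\ge zb_k-G(z)\ge zb_k-Cz^2 .
\]
Use this in \eqref{val}, with $z=0$ before $t'$ and a constant $z>0$ afterwards. We obtain
\[
v^{k+1}(y,t)\ge z\,(y-\gamma(t'))-Cz^2\qquad(k\ge m).
\]
The right-hand side is positive for small $z$, which completes the proof of (ii).

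Finally, the open set $\{u^0:\sup_k\|u^k-u\|_{L^\infty}/\omega_k>R\}$ contains the dense set in (ii). Intersecting over integers $R$ proves (iii).
\end{proof}

\section{Failure from Every Nontrivial Analytic Guess}\label{s6}

Since the guesses in Theorem~\ref{main}(ii) can be arbitrarily close to the solution, infinitely many of them fit into the running cost of one smooth control problem.

\begin{thm}[One Hamiltonian for all guesses]\label{all}
Let $n\ge2$, $T>0$, and $g=0$. There is a Hamiltonian $H(x,t,p)$, convex in $p$, with $|D_pH|\le1$, that satisfies Assumption~\ref{A1} with $u\equiv0$ and has the following property. If $u^0\in\cA$ and $Du^0$ does not vanish to infinite order at $(x,t)=(0,0)$, then $\lim_ku^k>0$ on a nonempty open set.

In particular, the iteration fails for an open dense set of guesses. It also fails for every $u^0\in\cA$ that is real-analytic on $\overline Q_T$ and satisfies $Du^0\not\equiv0$.
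\end{thm}
\begin{proof}
\emph{Step 1. Geometry.} Choose unit vectors $\omega_i\in\R^n\times(0,\infty)$ with nonzero spatial part, and unit vectors $e_i\in\R^n$, so that $(\omega_i,e_i)$ is dense in the product of the upper hemisphere and $\mathbb S^{n-1}$. Choose a unit vector $e_i'\perp e_i$. Set $(z_i,t_i)=\rho_i\omega_i$, where $\rho_i>0$ decreases rapidly to zero. Choose $0<r_i\le\rho_i/i$ so that the balls $B(z_i,2r_i)$ are disjoint and $t_i+r_i<T$. Put $\beta_i=(i+6)\rho_i^{-i}$.

Let $\zeta_i\in C_c^\infty(B(z_i,2r_i))$ take values in $[0,1]$ and equal one on $B(z_i,r_i)$. Let $\theta_i\in C_c^\infty(t_i,t_i+r_i)$ be nonnegative with integral one.

\emph{Step 2. The Hamiltonian.} Let $h(p)=\sqrt{1+p^2}-1$. Let $M(a,b)$ be smooth, convex, and nondecreasing in each variable, with bounded derivatives of positive order, and equal to $\max\{a,b\}$ when $|a-b|\ge1$. A mollification of the maximum by an even kernel has these properties.

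Given $\nu_i\in(0,1)$, apply Theorem~\ref{main}(ii) to $U_s+h(U_y)=0$ on $\R\times[0,\nu_i]$ with zero initial data. After a translation, we obtain a guess $U_i^0$ with $\|U_i^0\|_{C^{i+1}}\le1$, whose iterates satisfy $\lim_kU_i^k>0$ on an open set meeting $\{y=0\}$. Put $s_i(t)=\nu_i\int_0^t\theta_i$ and $y_i=e_i'\cdot(x-z_i)$, and define
\[
H_i(x,t,p)=\dot s_i(t)\,\zeta_i(x)\,M\Big(h(e_i'\cdot p),\ \beta_i\,e_i\cdot p-3-\p_sU_i^0(y_i,s_i(t))\Big).
\]
The derivatives of $H_i$ of order at most $i$ are bounded by $C_i\nu_i(1+|p|)$, and $|D_pH_i|\le C_i\nu_i$. The constant $C_i$ does not depend on $\nu_i$ or on the choice of $U_i^0$. We choose $\nu_i$ so that $C_i\nu_i\le2^{-i}$ and $(1+\beta_i)\nu_i\le r_i/2$. Then $H=\sum_{i\geq1}H_i$ has the required regularity and convexity, and $H(x,t,0)=0$.

\emph{Step 3. The iterates.} Let $\Pi$ be the first nonzero homogeneous Taylor polynomial of $Du^0$ at the origin, and let $d$ be its degree. Choose $(\omega,e)$ with $e\cdot\Pi(\omega)>0$. Along a subsequence with $(\omega_i,e_i)\to(\omega,e)$, we eventually have
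\[
e_i\cdot Du^0\ge c\rho_i^d\ge\rho_i^i,\qquad|Du^0|\le i\qquad\text{on }B(z_i,r_i)\times[t_i,t_i+r_i].
\]
Fix such an $i$. In $B(z_i,2r_i)$ we have $|D_pH|\le(1+\beta_i)\dot s_i$. Hence the region
\[
\mathcal C=\{(x,t):|x-z_i|<r_i-(1+\beta_i)s_i(t)\}
\]
is invariant under the backward paths of every Newton step.

In $\mathcal C$, wherever $\dot s_i\ne0$, the second argument of $M$ exceeds the first by at least $2$ at $p=Du^0$. So \eqref{N} becomes
\[
u^1_t+\dot s_i\beta_i\,e_i\cdot Du^1=\dot s_i\,(3+\p_sU_i^0).
\]
Therefore $u^1=U_i^0(y_i,s_i)+3s_i$ in $\mathcal C$. When $e_i\cdot p=0$, the first argument of $M$ exceeds the second by at least $2$. By induction,
\[
u^{k+1}=U_i^k(y_i,s_i)\qquad\text{in }\mathcal C,\quad k\ge1 .
\]
This proves the main assertion.

The guesses with $\p_tDu^0(0,0)\ne0$ form an open dense set. If $Du^0$ is analytic and vanishes to infinite order at the origin, then it vanishes identically. The last assertions follow.
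\end{proof}

\section{Consequences for Small Viscosity}\label{s7}

Suppose that Assumption~\ref{A1} holds and that $D_pH$ is bounded. For $0<\ep\le1$, let $u^\ep$ be the bounded solution of
\[
u^\ep_t+H(x,t,Du^\ep)=\ep\Delta u^\ep,\qquad u^\ep(\cdot,0)=g.
\]
Let $u^{k,\ep}$ be its Newton sequence from $u^0\in\cA$, obtained by putting $\ep\Delta u^{k+1}$ on the right of \eqref{N}. The proof of \cite[Theorem 3.1]{GGKTZ} uses only the bound on $D_pH$. It gives $u^{k,\ep}\to u^\ep$ uniformly for each fixed $\ep>0$ and every guess.

\begin{cor}[No convergence uniform in the viscosity]\label{visc}
Suppose that $D_pH$ is bounded. For every guess in Theorem~\ref{main}(ii) or Theorem~\ref{all},
\[
\liminf_{k\to\infty}\ \lim_{\ep\to0}\|u^{k,\ep}-u^\ep\|_{L^\infty}>0 .
\]
For every guess in the residual set of Theorem~\ref{main}(i),
\[
\sup_k\ \sup_{0<\ep\le1}\|Du^{k,\ep}\|_{L^\infty}=\infty .
\]
\end{cor}
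\begin{proof}
The comparison principle gives $\|u^\ep-u\|_{L^\infty}\le\ep T\|\Delta u\|_{L^\infty}$. We claim that
\[
|u^{k,\ep}-u^k|_j\le C_{k,j}\,\ep\qquad\text{for all }k,j.
\]
This is trivial for $k=0$. If it holds for $k$, then $u^{k+1,\ep}-u^{k+1}$ solves a linear parabolic equation with zero initial data. Its drift is bounded, and its source is $O(\ep)$, in every norm $|\cdot|_j$. Differentiating in space and using the maximum principle and Gronwall's inequality proves the claim for $k+1$, with constants independent of $\ep$; compare \cite[Lemma 6.4]{GGKTZ}. Both assertions now follow from Theorems~\ref{main} and~\ref{all}.
\end{proof}

For these problems, a convergence theorem that is uniform in $\ep$ on a $C^\infty$-open set of guesses must therefore modify the Newton step. Nash--Moser smoothing \cite{Ha}, as used in \cite[Section 6]{GGKTZ}, is one such modification.

\end{document}
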